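# A SHORT PROOF OF EFFICIENCY FOR PENALIZED ESTIMATION IN PARTLY LINEAR TRANSFORMATION MODELS WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Ma and Kosorok that the penalized MLE of the regression parameter in a partly linear transformation model with current status data is asymptotically normal and efficient. The proof rests on one deterministic inequality for a clipped copy of the estimator. Applied at the true parameter, the inequality gives the rate of convergence. Applied at $2d$ fixed points near the true parameter, where $d$ is the dimension of the regression parameter, it gives the efficient score equation. No preliminary consistency theorem, bound on the estimated transformation or approximately least favorable submodel is required. The estimator is unchanged, three of the original assumptions are dropped, and the remainder in the normalized expansion improves from $o_p(1)$ to $O_p(n^{-1/6})$.

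*AMS subject classifications.* Primary 62G08, 62G20; secondary 62N02.

*Key words and phrases.* Clipping, concavity, current status data, penalized likelihood, semiparametric efficiency.

**1. Introduction.** A partly linear transformation model ties an outcome $U$ to covariates $Z\in\mathbb R^d$ and $W\in\mathbb R$ through

$$H(U)+\beta'Z+h(W)=e. \tag{1.1}$$

The increasing function $H$ and the smooth function $h$ are unknown. The error $e$ is independent of the covariates and has a known distribution function $F$. Under current status sampling, the record for a subject is $X=(V,\Delta,Z,W)$, where $V$ is an inspection time and $\Delta=\mathbf 1_{(U\le V)}$. If $U$ and $V$ are conditionally independent given the covariates, then

$$P[\Delta=1\mid V,Z,W]=F(\theta_\psi(X)),\qquad \theta_\psi(x)\equiv\beta'z+h(w)+H(v), \tag{1.2}$$

where $\psi=(\beta,h,H)$. We call $\theta_\psi$ the index. Our signs are those of the likelihood (3.1) in [6].

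The likelihood theory without covariates is developed by Groeneboom and Wellner [3]. Huang [4] proved efficiency of the MLE of the regression parameter in the Cox model. Ma and Kosorok [6] treated the model (1.2), with a roughness penalty on $h$ and no restriction on $H$ beyond monotonicity. Their main result, Theorem 6 of [6], is that the resulting estimator $\hat\beta_n$ is asymptotically normal and efficient. Cheng and Wang [2] and Liu, Lu and McMahan [5] later proved efficiency for different estimators, in which $H$ is also modeled with splines. For the estimator of [6], we know of no proof other than the original one.

That proof has four stages. Consistency comes from a Donsker theorem for a class indexed by unbounded transformations, which requires a tail condition on $F$. A trimmed version of $\widehat H_n$ is then shown to be bounded in probability. Next, rates are derived for each component of $\psi$. Finally, an approximately least favorable submodel is constructed through the estimator, in the manner of [4] and Section 25.11 of [13], and the conditions of a general theorem on efficient score equations are verified.

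The purpose of this paper is to reach the same conclusion directly. Two observations make this possible. First, suppose that $\widehat H_n$ is clipped at a fixed level. The part that is cut off is itself monotone. Together with concavity, this implies that moving the clipped estimator toward a parameter near the truth cannot increase the criterion (Lemma 1). The whole analysis can therefore take place in a uniformly bounded class, and the first two stages disappear. Second, the exact least favorable line through the *true* parameter lies in the model. Moving toward fixed points of this line gives the efficient score equation up to $O_p(n^{-2/3})$. Only a rate for the index is then needed, and the last stage becomes a Taylor expansion.

The second device is due to Nickl [8] in density estimation. Söhl ([10], Lemma 1) applies it to the Grenander estimator, and his argument is the closest to ours. A related perturbation toward the truth appears in Shen [9]. In [10], stochastic upper and lower bounds on the estimator are proved separately, which is the step that Lemma 1 avoids here. Clipping of predictors is familiar in learning theory [11], although we have not seen it used in the form of Lemma 1. Our rate calculation is the usual combination of a basic inequality with peeling [7, 12], also used in [6].

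Section 2 lists the assumptions and Section 3 defines the estimator. Section 4 contains the clipping inequality and the rate for the index. The main theorem is stated in Section 5. Section 6, on which nothing else depends, recovers rates for the individual components. All proofs are collected in Section 7, and none of them relies on a result of [6].

**2. Data and model assumptions.** Let $X_1,\ldots,X_n$ be i.i.d. with law $P$ and empirical measure $\mathbb P_n$. We write $\|k\|_P\equiv(Pk^2)^{1/2}$. When $k$ depends on an estimator, $P$ integrates over $x$ only. Probabilities and expectations are outer ones where necessary.

Fix an integer $\nu\ge1$. Let $\Im_\nu$ be the Sobolev space of functions $h$ on $[a,b]$ with $h^{(\nu-1)}$ absolutely continuous and $J^2(h)\equiv\int_a^b[h^{(\nu)}(w)]^2\,dw<\infty$. Let $\Im_{\nu,0}$ consist of those $h\in\Im_\nu$ with $Eh(W)=0$. The labels below follow [6].

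A1. $Z$ takes values in a bounded set $\mathcal Z$, and $W$ and $V$ take values in compact intervals $[a,b]$ and $[l_v,u_v]$.

B1. Relation (1.2) holds with $\psi_0=(\beta_0,h_0,H_0)$. We write $\theta_0\equiv\theta_{\psi_0}$.

B2. $\beta_0\in B_0$, where $B_0\subset\mathbb R^d$ is known, bounded and open.

B3. $h_0\in\Im_{\nu,0}$ and $\sup|h_0|<c_0$, where $c_0<\infty$ is known.

B4. $H_0$ is strictly increasing and bounded on $[l_v,u_v]$.

B5′. $F$ has a positive, locally Lipschitz density $f$, and both $\log F$ and $\log(1-F)$ are concave.

REMARK 1. These conditions follow from those of [6]. The conditional independence assumption A4 of [6] is absorbed in B1. Conditions B5(b) and B5(d) of [6] say that $\dot f$ is bounded and that $f^2-\dot fF$ and $f^2+\dot f(1-F)$ are positive. Averaging the last two quantities with weights $1-F$ and $F$ gives $f^2>0$, and their positivity makes the second derivatives of $\log F$ and $\log(1-F)$ negative. Thus B5′ holds.

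Our main theorem does not use the identifiability conditions A2 and A3 or the tail condition B5(c) of [6]. Condition B5′ also admits the Laplace distribution, which is excluded in Remark 3 of [6].

**3. The penalized estimator.** Define

$$L(\delta,u)\equiv\delta\log F(u)+(1-\delta)\log\{1-F(u)\},$$

extended to $u=\pm\infty$ by taking limits. By B5′, $L$ is concave in $u$, and its derivative in $u$ is

$$\dot L(\delta,u)=\omega(u)\{\delta-F(u)\},\qquad \omega\equiv\frac{f}{F(1-F)}. \tag{3.1}$$

The weight $\omega$ is positive and locally Lipschitz. The penalized log-likelihood is

$$l_n^p(\psi)\equiv\mathbb P_nL(\Delta,\theta_\psi)-\lambda_n^2J^2(h),$$

where $\lambda_n>0$ may depend on the data and satisfies the following condition.

C. $\lambda_n=O_p(n^{-1/3})$ and $\lambda_n^{-1}=O_p(n^{1/3})$.

Call $\psi=(\beta,h,H)$ *admissible* if $\beta$ lies in the closure $\bar B_0$, $h\in\Im_\nu$, $|h|\le c_0$, $\mathbb P_nh=0$, and $H:[l_v,u_v]\to[-\infty,\infty]$ is nondecreasing. The estimator $\hat\psi_n=(\hat\beta_n,\hat h_n,\widehat H_n)$ is any admissible maximizer of $l_n^p$, and $\hat\theta_n$ is its index. Allowing infinite values of $H$ covers samples in which the earliest inspection has $\Delta=0$ or the latest has $\Delta=1$.

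REMARK 2. The maximum is finite, since $l_n^p\le0$ and $l_n^p(\beta_0,0,0)>-\infty$, and it is attained. Indeed, $J(h)$ and $\sup|h|$ are bounded along a maximizing sequence. Along a subsequence, therefore, $h$ converges uniformly and $h^{(\nu)}$ converges weakly in $L_2$, while $\beta$ and $(H(V_i))_{i\le n}$ converge in $\bar B_0$ and $[-\infty,\infty]^n$. The criterion is upper semicontinuous under this convergence.

REMARK 3. If a fixed $\psi=(\beta,h,H)$ satisfies B2–B4, its centered version

$$\psi^c\equiv(\beta,\ h-\mathbb P_nh,\ H+\mathbb P_nh)$$

has the same index and the same penalty. Since $\mathbb P_nh\to0$ and $\sup|h|<c_0$, the parameter $\psi^c$ is admissible with probability tending to one.

**4. Clipping and the rate of convergence.** Define the constants

$$m\equiv c_0+\sup_{\beta\in\bar B_0,\,z\in\mathcal Z}|\beta'z|,\qquad M\equiv m+1+\sup|\theta_0|,$$

and put

$$\bar H_n\equiv(-M)\vee(\widehat H_n\wedge M),\qquad \bar\psi_n\equiv(\hat\beta_n,\hat h_n,\bar H_n),\qquad\bar\theta_n\equiv\theta_{\bar\psi_n}.$$

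Clipping is only a device of the proof, and it leaves $\hat\beta_n$ and $\hat h_n$ untouched. The following deterministic inequality is the only form in which optimality of $\hat\psi_n$ enters the main theorem.

LEMMA 1. *Assume* A1, B1–B4 *and* B5′. *Let $\psi=(\beta,h,H)$ be admissible with $\sup|\theta_\psi-\theta_0|\le1$. If $\epsilon\in(0,1]$ and $\hat\beta_n+\epsilon(\beta-\hat\beta_n)\in\bar B_0$, then*

$$l_n^p\big(\bar\psi_n+\epsilon(\psi-\bar\psi_n)\big)\le l_n^p(\bar\psi_n). \tag{4.1}$$

The clipped estimator always belongs to the nonrandom set

$$\Psi\equiv\{(\beta,h,H):\ \beta\in\bar B_0,\ h\in\Im_\nu,\ |h|\le c_0,\ H\text{ nondecreasing},\ |H|\le M\}.$$

The indices of members of $\Psi$, including $\theta_0$, take values in $T\equiv[-M-m,M+m]$. Every stochastic remainder below is controlled by one bound, expressed in terms of

$$\rho_n(\psi)\equiv1+J(h)+n^{1/3}\|\theta_\psi-\theta_0\|_P.$$

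LEMMA 2. *Assume* A1 *and* B1–B4. *Let $\phi(x,u)$ be measurable, and Lipschitz in $u\in T$ uniformly in $x$. Then*

$$\sup_{\psi\in\Psi}\frac{\big|(\mathbb P_n-P)[\phi(X,\theta_\psi)-\phi(X,\theta_0)]\big|}{\rho_n(\psi)^{3/2}}=O_p(n^{-2/3}).$$

THEOREM 1. *Rate for the index: Under* A1, B1–B4, B5′ *and* C, *we have $\rho_n(\bar\psi_n)=O_p(1)$. That is, $J(\hat h_n)=O_p(1)$ and $\|\bar\theta_n-\theta_0\|_P=O_p(n^{-1/3})$.*

**5. Weak convergence of the regression estimator.**

5.1. *The efficient information.* Write $Q_0(x)\equiv\dot L(\delta,\theta_0(x))$. By (3.1),

$$E[Q_0\mid V,Z,W]=0,\qquad E[Q_0^2\mid V,Z,W]=\omega(\theta_0)f(\theta_0). \tag{5.1}$$

For a function $k$ of $(V,Z,W)$, let $\Pi k\equiv E[kQ_0^2\mid V]/E[Q_0^2\mid V]$. The remaining assumptions are as follows.

D1. There is a vector $\tilde h$ of $d$ functions in $\Im_{\nu,0}$ such that

$$P[(Z-\tilde h)(h-\Pi h)Q_0^2]=0\qquad\text{for all }h\in\Im_{\nu,0},$$

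and $\tilde q\equiv\Pi(Z-\tilde h)$ is Lipschitz on $[l_v,u_v]$.

D2. With $g(x)\equiv z-\tilde h(w)-\tilde q(v)$ and $\tilde l\equiv gQ_0$, the matrix $I_0\equiv P[\tilde l\,\tilde l']$ is positive definite.

D3. For some $\kappa>0$, $H_0(v_2)-H_0(v_1)\ge\kappa(v_2-v_1)$ whenever $l_v\le v_1\le v_2\le u_v$.

Conditions D1 and D2 are those of [6], with Lipschitz continuity in place of a bounded derivative. Theorem 6 of [6] also assumes that $H_0^{-1}$ has a derivative bounded on compacts, which implies D3 by the mean value theorem. Note that $\tilde h$, $\tilde q$, $g$ and $Q_0$ are bounded.

LEMMA 3. *Assume* A1, B1–B4, B5′ *and* D1–D3.

(i) *For every $\psi\in\Psi$, $\ P[gQ_0^2(\theta_\psi-\theta_0)]=I_0(\beta-\beta_0)$.*

(ii) *For $t\in\mathbb R^d$, put $h_t\equiv h_0-t'\tilde h$, $H_t\equiv H_0-t'\tilde q$ and $\psi_t\equiv(\beta_0+t,h_t,H_t)$, so that $\theta_{\psi_t}=\theta_0+t'g$. There is a $\tau>0$ such that, for $|t|\le\tau$, $\psi_t$ satisfies* B2–B4 *and $\sup|t'g|\le1$.*

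(iii) *The efficient score for $\beta$ is $\tilde l$, and the efficient information is $I_0$.*

5.2. *The main theorem.*

THEOREM 2. *Asymptotic normality and efficiency: Under* A1, B1–B4, B5′, C *and* D1–D3,

$$\sqrt n(\hat\beta_n-\beta_0)=I_0^{-1}\sqrt n\,\mathbb P_n\tilde l+O_p(n^{-1/6})\ \overset{d}{\to}\ N(0,I_0^{-1}),$$

*and $\hat\beta_n$ is regular and asymptotically efficient.*

By Remark 1 and the comments following D3, this contains Theorem 6 of [6].

**6. Rates for the individual components.** Separate rates for $h$ and $H$ play no part in Theorem 2, but they follow quickly from Theorem 1. Let $V_-$ be the smallest $V_i$ with $\Delta_i=1$, and let $V_+$ be the largest $V_i$ with $\Delta_i=0$. When $V_-<V_+$, the trimmed estimator of [6] is $\widetilde H_n(v)\equiv\widehat H_n(V_-\vee(v\wedge V_+))$. Otherwise it is set to zero. Let $\|\cdot\|_2$ be the $L_2$ norm for Lebesgue measure.

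COROLLARY 1. *In addition to the conditions of Theorem 1, assume that $E\operatorname{var}[Z\mid V,W]$ is positive definite and that $(V,W)$ has a density bounded away from zero and infinity on $[l_v,u_v]\times[a,b]$. Then*

$$|\hat\beta_n-\beta_0|+\|\hat h_n-h_0\|_2+\|\widetilde H_n-H_0\|_2=O_p(n^{-1/3}).$$

REMARK 4. Theorem 4 of [6] states this conclusion without a density condition, but some such condition is needed for Lebesgue norms. Suppose that $V$, $Z$ and $W$ are independent, that $V$ has density $5v^4$ on $[0,1]$, and that $H_0(v)=v$. Then $\widetilde H_n$ is constant to the left of $\min_iV_i$. Hence $\|\widetilde H_n-H_0\|_2^2\ge(\min_iV_i)^3/12$, which is of order $n^{-3/5}$. Theorem 2 needs no density condition, because its proof uses only the $L_2(P)$ rate for the index.

**7. Proofs.** The letter $K$ denotes a finite constant that may change from line to line. It does not depend on $n$ or on the radius $r$ introduced below.

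PROOF OF LEMMA 1. We apply the same displacement to the unclipped estimator. The parameter $\psi^*\equiv\hat\psi_n+\epsilon(\psi-\bar\psi_n)$ is admissible. Indeed, its first component lies in $\bar B_0$ by hypothesis, its second is a convex combination of $\hat h_n$ and $h$, and its third,

$$(\widehat H_n-\bar H_n)+(1-\epsilon)\bar H_n+\epsilon H,$$

is a sum of three nondecreasing functions.

Put $s\equiv\epsilon(\theta_\psi-\bar\theta_n)$. Where $\hat\theta_n>\bar\theta_n$, we have $\bar H_n=M$, so $\bar\theta_n\ge M-m\ge\theta_\psi$ and $s\le0$. Likewise, $s\ge0$ where $\hat\theta_n<\bar\theta_n$. By concavity, $u\mapsto L(\delta,u+s)-L(\delta,u)$ is nondecreasing when $s\le0$ and nonincreasing when $s\ge0$. Hence, at every observation,

$$L(\Delta,\bar\theta_n+s)-L(\Delta,\bar\theta_n)\le L(\Delta,\hat\theta_n+s)-L(\Delta,\hat\theta_n). \tag{7.1}$$

If $\hat\theta_n$ is infinite at an observation, then $L(\Delta,\hat\theta_n)=0$ there because the maximum is finite, and (7.1) holds by passing to the limit in $u$.

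The displacement changes the penalty by the same amount at $\bar\psi_n$ as at $\hat\psi_n$. Averaging (7.1) over the sample therefore gives

$$l_n^p\big(\bar\psi_n+\epsilon(\psi-\bar\psi_n)\big)-l_n^p(\bar\psi_n)\le l_n^p(\psi^*)-l_n^p(\hat\psi_n)\le0.\qquad\square$$

PROOF OF LEMMA 2. Let $N_{[\,]}(\epsilon,\mathcal F)$ denote the $L_2$ bracketing number. We use two textbook facts.

T1. ([14], Theorem 2.7.5.) Under any probability measure on $\mathbb R$, the class $\mathcal M$ of nondecreasing functions with values in $[0,1]$ satisfies $\log N_{[\,]}(\epsilon,\mathcal M)\le K/\epsilon$, with $K$ universal.

T2. ([14], Lemma 3.4.2.) Let $\mathcal F$ be a class of measurable functions $k$ with $\|k\|_P<\eta$ and $\sup|k|\le A$. Put $\mathcal E\equiv\int_0^\eta\{1+\log N_{[\,]}(\epsilon,\mathcal F)\}^{1/2}d\epsilon$. Then, with $K$ universal,

$$E\sup_{k\in\mathcal F}|(\mathbb P_n-P)k|\le K\left(\frac{\mathcal E}{\sqrt n}+\frac{A\,\mathcal E^2}{\eta^2n}\right).$$

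By Taylor's formula, each $h\in\Im_\nu$ is a polynomial of degree less than $\nu$ plus a remainder whose supremum and total variation are at most $KJ(h)$. If $|h|\le c_0$, the polynomial is bounded by $c_0+KJ(h)$. Since all norms on a finite-dimensional space are equivalent, it follows that

$$\int_a^b|h^{(1)}(w)|\,dw\le K\{1+J(h)\}. \tag{7.2}$$

Fix $r\ge1$ and consider those $\psi\in\Psi$ with $\rho_n(\psi)\le r$. By (7.2), $h$ is a difference of two nondecreasing functions bounded by $Kr$. The same is true of each $z_j\mapsto\beta_jz_j$ on the range of $Z_j$. Thus $\theta_\psi$ is a sum, with fixed signs, of $2d+3$ nondecreasing functions of single coordinates, each bounded by $Kr$. By T1, these indices have bracketing entropy at most $Kr/\epsilon$.

Let $\Lambda>0$ be a Lipschitz constant for $\phi$. A bracket $[k_1,k_2]$ for $\theta_\psi$, truncated to $T$, yields the bracket $\phi(\cdot,k_1)\pm\Lambda(k_2-k_1)$ for $\phi(\cdot,\theta_\psi)$. So the class

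$$\mathcal F_r\equiv\{\phi(\cdot,\theta_\psi)-\phi(\cdot,\theta_0):\ \psi\in\Psi,\ \rho_n(\psi)\le r\}$$

also has bracketing entropy at most $Kr/\epsilon$. Now T2 applies with $A=K$, $\eta=\Lambda rn^{-1/3}$ and $\mathcal E\le\eta+K\sqrt{r\eta}\le Krn^{-1/6}$. It gives

$$E\sup_{k\in\mathcal F_r}|(\mathbb P_n-P)k|\le Krn^{-2/3}.$$

Split $\Psi$ into the sets $\{2^{j-1}\le\rho_n<2^j\}$, $j\ge1$. The expectation of the supremum in the lemma is then at most $Kn^{-2/3}\sum_{j\ge1}2^j2^{-3(j-1)/2}$, and the series converges. $\square$

PROOF OF THEOREM 1. The functions $\omega$ and $f$ are bounded away from zero on $T$. By (3.1), there is therefore a $c>0$ such that, for all $\psi\in\Psi$,

$$P[L(\Delta,\theta_0)-L(\Delta,\theta_\psi)]=P\int_{\theta_0}^{\theta_\psi}\omega(u)\{F(u)-F(\theta_0)\}\,du\ge c\|\theta_\psi-\theta_0\|_P^2.$$

With probability tending to one, Lemma 1 applies with $\psi=\psi_0^c$ and $\epsilon=1$, and gives $l_n^p(\psi_0)\le l_n^p(\bar\psi_n)$. Consequently,

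$$c\|\bar\theta_n-\theta_0\|_P^2+\lambda_n^2J^2(\hat h_n)\le\lambda_n^2J^2(h_0)+(\mathbb P_n-P)[L(\Delta,\bar\theta_n)-L(\Delta,\theta_0)].$$

By Lemma 2, the last term is $O_p(n^{-2/3})\rho_n(\bar\psi_n)^{3/2}$. Multiply by $n^{2/3}$ and use C and $\rho_n\ge1$ to obtain $\rho_n(\bar\psi_n)^2\le O_p(1)\rho_n(\bar\psi_n)^{3/2}$. Hence $\rho_n(\bar\psi_n)=O_p(1)$. $\square$

PROOF OF LEMMA 3. (i) For the inner product $P[k_1k_2Q_0^2]$, the operator $\Pi$ is the orthogonal projection onto the square-integrable functions of $V$. So $g=(1-\Pi)(Z-\tilde h)$ is orthogonal to all such functions, including the constants. Since $1-\Pi$ is self-adjoint, D1 says that $g$ is also orthogonal to $\Im_{\nu,0}$. Therefore

$$P[gQ_0^2\{k_1(W)+k_2(V)\}]=0,\qquad k_1\in\Im_\nu,\quad k_2\in L_2(V). \tag{7.3}$$

The function $\theta_\psi-\theta_0-g'(\beta-\beta_0)$ has the form $k_1(w)+k_2(v)$, which proves (i).

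(ii) For small $|t|$, the Lipschitz constant of $t'\tilde q$ is less than $\kappa$, so $H_t$ is strictly increasing by D3. The other claims hold because $B_0$ is open, $\sup|h_0|<c_0$, the components of $\tilde h$ lie in $\Im_{\nu,0}$, and $\tilde h$ and $g$ are bounded.

(iii) Along a path with index $\theta_0+tk$, $k$ bounded, the probabilities (1.2) stay away from 0 and 1 and have bounded continuous derivatives in $t$. Such a path is differentiable in quadratic mean with score $kQ_0$. Thus the score for $\beta$ is $ZQ_0$. The nuisance tangent space is generated by scores of the form $\{k_1(W)+k_2(V)\}Q_0$ and by scores for the law of $(V,Z,W)$. By (7.3) and (5.1), $\tilde l$ is orthogonal to both kinds. Moreover, $ZQ_0-\tilde l=(\tilde h+\tilde q)Q_0$ is the score of the nuisance path $t\mapsto(\beta_0,h_{-t},H_{-t})$, which lies in the model by (ii). So $\tilde l$ is the efficient score. $\square$

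PROOF OF THEOREM 2. Write $\bar Q_n\equiv\dot L(\Delta,\bar\theta_n)$. Lemma 3(i) and Theorem 1 give

$$|\hat\beta_n-\beta_0|\le K\|\bar\theta_n-\theta_0\|_P=o_p(1).$$

Let $t$ range over the $2d$ vectors $\pm\tau e_j$, where $e_1,\ldots,e_d$ is the standard basis. With probability tending to one, $\hat\beta_n$ lies in the open set $B_0$ and all the $\psi_t^c$ are admissible. We work on this event.

*Step* 1. *The score equation.* Inequality (4.1) holds with $\psi=\psi_t^c$ for all small $\epsilon>0$. Differentiating at $\epsilon=0$ gives

$$\mathbb P_n[\bar Q_n(\theta_0+t'g-\bar\theta_n)]\le2\lambda_n^2\int_a^b\hat h_n^{(\nu)}\big(h_t^{(\nu)}-\hat h_n^{(\nu)}\big)\,dw\le\lambda_n^2J^2(h_t).$$

Since $\dot L$ is nonincreasing in $u$, we have $\bar Q_n(\bar\theta_n-\theta_0)\le Q_0(\bar\theta_n-\theta_0)$. The latter product has $P$-mean zero by (5.1). Hence

$$t'\mathbb P_n[g\bar Q_n]\le\lambda_n^2J^2(h_t)+(\mathbb P_n-P)[Q_0(\bar\theta_n-\theta_0)].$$

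The right-hand side is $O_p(n^{-2/3})$ by C, Theorem 1 and Lemma 2 with $\phi(x,u)=uQ_0(x)$. Using both signs of $t=\pm\tau e_j$, we conclude that

$$\mathbb P_n[g\bar Q_n]=O_p(n^{-2/3}). \tag{7.4}$$

*Step* 2. *Linearization.* Since $P\tilde l=0$,

$$\mathbb P_n[g\bar Q_n]=\mathbb P_n\tilde l+(\mathbb P_n-P)[g(\bar Q_n-Q_0)]+P[g\bar Q_n]. \tag{7.5}$$

The middle term is $O_p(n^{-2/3})$ by Theorem 1 and Lemma 2 with $\phi(x,u)=g_j(x)\dot L(\delta,u)$, $j=1,\ldots,d$. For the last term, $f$ and $\omega$ are Lipschitz on $T$, so

$$\omega(u)\{F(u_0)-F(u)\}=-\omega(u_0)f(u_0)(u-u_0)+O(|u-u_0|^2)$$

uniformly in $u,u_0\in T$. Together with (3.1), (5.1), Lemma 3(i) and Theorem 1, this yields

$$P[g\bar Q_n]=-P[gQ_0^2(\bar\theta_n-\theta_0)]+O(\|\bar\theta_n-\theta_0\|_P^2)=-I_0(\hat\beta_n-\beta_0)+O_p(n^{-2/3}).$$

Substituting this and (7.4) into (7.5), we obtain

$$I_0(\hat\beta_n-\beta_0)=\mathbb P_n\tilde l+O_p(n^{-2/3}).$$

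This is the stated expansion, and the central limit theorem gives the normal limit. By Lemma 3(iii), $I_0^{-1}\tilde l$ is the efficient influence function. An estimator that is asymptotically linear with the efficient influence function is regular and efficient ([13], Lemmas 25.23 and 25.25). $\square$

PROOF OF COROLLARY 1. The rate for $\hat\beta_n$ follows from Theorem 1 and

$$\|\bar\theta_n-\theta_0\|_P^2\ge(\hat\beta_n-\beta_0)'E\operatorname{var}[Z\mid V,W](\hat\beta_n-\beta_0).$$

Hence $(\hat h_n-h_0)(w)+(\bar H_n-H_0)(v)$ has $L_2$ norm $O_p(n^{-1/3})$ under the uniform law on the rectangle. The coordinates are independent under that law, so $\hat h_n-h_0$ is within $O_p(n^{-1/3})$ of a constant in $L_2$. Integration by parts, (7.2) and the uniform $n^{-1/2}$ rate of the empirical distribution function give

$$P(\hat h_n-h_0)=(P-\mathbb P_n)\hat h_n=O_p(n^{-1/2}).$$

The constant is therefore $O_p(n^{-1/3})$, and so $\|\hat h_n-h_0\|_2+\|\bar H_n-H_0\|_2=O_p(n^{-1/3})$.

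Since $|H_0|\le M-1$, the set $\{|\widehat H_n|>M\}$ has length at most $\|\bar H_n-H_0\|_2^2=O_p(n^{-2/3})$. The intervals $[l_v,V_-)$ and $(V_+,u_v]$ have length $O_p(n^{-1})$. Outside these three sets, $\widetilde H_n=\bar H_n$. It thus suffices to show that $\sup|\widetilde H_n|=O_p(1)$. For this we use a comparison with Bernoulli trials, an idea taken from the proof of Theorem 2 of [6].

Order the observations by $V$, and suppose that $V_-=V_{(k)}<V_+$. Then $\alpha\equiv\widehat H_n(V_-)$ is finite. Let $j$ be the last index with $\widehat H_n(V_{(j)})=\alpha$. Raising $\widehat H_n$ slightly at $V_{(k)},\ldots,V_{(j)}$ preserves monotonicity, so

$$0\ge\sum_{i=k}^j\dot L\big(\Delta_{(i)},\hat\theta_n(X_{(i)})\big)\ge\omega(\alpha+m)\sum_{i=k}^j\{\Delta_{(i)}-F(\alpha+m)\}.$$

Thus $F(\alpha+m)\ge(1\vee S_j)/j$, where $S_j\equiv\sum_{i\le j}\Delta_{(i)}$. Given all the $(V_i,Z_i,W_i)$, the $\Delta_{(i)}$ are independent with success probabilities at least $p\equiv F(-\sup|\theta_0|)>0$. They can therefore be coupled to dominate i.i.d. Bernoulli$(p)$ variables. The partial sums $S_j^*$ of the latter satisfy $\inf_{j\ge1}(1\vee S_j^*)/j>0$ almost surely, by the strong law. Hence $\widehat H_n(V_-)$ is bounded below in probability. By symmetry, $\widehat H_n(V_+)$ is bounded above in probability. $\square$
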